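# Reweighted constrained LAD estimation for arbitrary designs without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained least absolute deviation (LAD) estimation is meant to replace the constrained lasso when the errors are heavy tailed. Its fast rates, however, rest on design conditions that least squares does not need, and without them it can fail. We show that these conditions can be replaced by observation weights computed before the responses are seen. Suppose that the vector of medians lies in a known closed convex set, and that the errors are independent with a known lower bound on their mass on each side of zero. We assume no moments, no symmetry and nothing about the design. With probability at least $1-3/n$, weighted LAD then attains in truncated squared loss the standard worst-case risk bound of constrained least squares under Gaussian noise, up to one factor $\log n$. At this confidence level, no choice of response-independent weights can avoid that factor. In Huber loss, the logarithm becomes additive once a controlled number of design points, fixed in advance, is set aside. The weights solve a convex program, and for bounded polyhedral constraints the procedure runs in polynomial time. For fused and order constrained LAD with the identity design, we prove a signal-by-signal comparison that needs no weights and loses no logarithm.

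**Keywords** Linear constraints · Least absolute deviation · Heavy tails · Leverage · Hypercontractivity · Fused lasso

## 1 Introduction

Prior knowledge about regression coefficients often takes the form of linear constraints. The constrained lasso combines them with an $L_1$ penalty (Gaines et al. 2018; James et al. 2020). Wu et al. (2022) replaced its squared loss by the absolute loss and called the result pcLAD. Their aim was a method that works wherever the constrained lasso works, whatever the tails of the errors.

Consider the model

$$y=\theta_0+\varepsilon,\qquad \theta_0\in K, \tag{1}$$

where $K\subset\mathbb R^n$ is closed and convex. The main case is $\theta_0=X\beta_0$ with

$$K=K_R=\{X\beta:\ C_1\beta=b_1,\ C_2\beta\le b_2,\ \|D\beta\|_1\le R\}. \tag{2}$$

For $N(0,\sigma^2)$ errors, the least squares fit $\hat\theta_{LS}$ has a guarantee that holds for every $K$. It is the projection of $y$ on $K$, so $\|\hat\theta_{LS}-\theta_0\|^2\le\|y-\theta_0\|^2-\|y-\hat\theta_{LS}\|^2$. Taking expectations gives

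$$E\|\hat\theta_{LS}-\theta_0\|^2\le\nu_\sigma(K):=\sup_{\theta\in K}E\sup_{x\in K}\big\{2\sigma\langle g,x-\theta\rangle-\|x-\theta\|^2\big\}, \tag{3}$$

where $g\sim N(0,I_n)$. This is the usual localized Gaussian width bound (see Chatterjee 2014).

The theory of LAD is more restrictive. Wang (2013) and Wu et al. (2022) need an $L_1$ restricted eigenvalue condition. Belloni and Chernozhukov (2011) need a restricted nonlinearity condition. For the Huber estimator, d'Orsi et al. (2021) need a well-spread column space. Padilla and Chatterjee (2022) treat general convex sets, but their width is localized in a Huber ball and has to be compared with the Euclidean one case by case.

Other robust methods have other limitations. The $\rho$-estimators of Baraud et al. (2017) need neither moments nor boundedness, but they come without an efficient algorithm. The minimax theory of Li and Neykov (2026) assumes finite variance and a Bernstein condition on the class. Some restriction on pcLAD is unavoidable: Sect. 2.3 gives a design on which it loses a power of $n$.

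We show that weights remove the need for any design condition. Put

$$Q_w(\theta)=\sum_{i=1}^n w_i|y_i-\theta_i|,\qquad T(h)=\sum_{i=1}^n\min(h_i^2,1).$$

Suppose that the errors are independent with median zero, and that each puts mass at least $at$ on both sides of zero within distance $t\le1$, for a known $a$. We construct weights $\hat w$, independent of $y$, such that minimizers of $Q_{\hat w}$ over $K$ satisfy

$$T(\hat\theta-\theta_0)\le C\{\nu_{1/a}(K)+a^{-2}\}\log n \tag{4}$$

with probability at least $1-3/n$. Here and below, $C$ is an absolute constant. Some truncation of the loss is needed, since a coordinate seen through one observation inherits the tails of that observation. We also bound the untruncated Huber loss outside a set of design points fixed in advance, and we give matching lower bounds for the logarithm.

Down-weighting leverage points in LAD regression is an old idea (Ellis and Morgenthaler 1992; Giloni et al. 2006). When $K$ is a linear space, suitable weights can be obtained from the leverage-reducing weights of Cohen et al. (2015) or from Lewis weights (Cohen and Peng 2015). Diakonikolas et al. (2021) used a related rescaling for $L_1$ regression under Massart noise. These constructions use linear algebra, and a general convex set has no hat matrix. Three steps take its place here:

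1. Down-weighting observations increases the least squares complexity of a convex set by at most a constant factor.
2. After Gaussian smoothing, the least squares fit becomes a dual certificate for LAD.
3. The existence of such a certificate is a convex condition on the weights, so they can be computed.

Section 2 gives examples. Section 3 states the statistical results, and Sect. 4 treats computation. Section 5 discusses what remains open. The proofs of the lemmas and theorems are in the appendices.

## 2 Motivating examples

### 2.1 Equality constraints

Suppose that $\beta\in\mathbb R^p$ obeys $m$ independent equality constraints, and possibly some inequalities. Then $\nu_\sigma(K)\le\sigma^2(p-m)$. The bound (4) is of order $a^{-2}(p-m+1)\log n$ for every $X$, however unequal its rows are.

### 2.2 Constrained lasso

Take $D=I$ in (2). Let $P$ be the projection on the orthogonal complement of any $d$-dimensional subspace, and let $U$ be any $n\times m$ matrix. On the constraint set, $X\beta=(X-UC_1)\beta+Ub_1$. Maximizing separately over the two orthogonal components in (3) gives

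$$\nu_\sigma(K_R)\le\sigma^2d+2\sigma R\sqrt{2\log(2p)}\,\max_j\|P(X-UC_1)e_j\|.$$

With $d=0$ and $U=0$ this is the slow rate, which Padilla and Chatterjee (2022) proved for the quantile lasso. Other choices can be far smaller when the columns are correlated or the constraints are informative. Inequality (4) obtains the best choice automatically.

### 2.3 A design on which unweighted LAD fails

Let $n=b^2$, and split the rows into $b$ blocks of size $b$. Column $j$ equals $(b,1,\dots,1)$ on block $j$ and vanishes elsewhere. Let $K$ be the column space. Give the errors the density $\frac\gamma2(1+|t|)^{-1-\gamma}$, where $0<\gamma<1$.

Unweighted LAD interpolates the first response of each block. If the error in that response exceeds $b$ in absolute value, the block contributes $b$ to $T$. This happens independently across blocks, with probability $(1+b)^{-\gamma}$. Hence $T\ge\frac12n^{1-\gamma/2}$ with probability tending to one. The bound (4) is $O(\sqrt n\log n)$.

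## 3 Statistical properties

We make one assumption on the errors.

**Assumption 1** The $\varepsilon_i$ are independent. For a known $a\in(0,1/2]$, all $i$ and all $t\in[0,1]$,

$$P(\varepsilon_i\le t)\ge\tfrac12+at,\qquad P(\varepsilon_i\ge-t)\ge\tfrac12+at .$$

The errors need not be identically distributed. Every law with median zero and a continuous positive density at zero qualifies for some $a$. For the Cauchy law one can take $a=1/4$.

Let $H(x)=\int_0^{|x|}\min(t,1)\,dt$ be the Huber function, and put $H_w(h)=\sum_iw_iH(h_i)$. For $x>0$ we have $E(|\varepsilon_i-x|-|\varepsilon_i|)=\int_0^x\{2P(\varepsilon_i\le t)-1\}\,dt$, and a similar formula holds for $x<0$. Thus

$$E(|\varepsilon_i-x|-|\varepsilon_i|)\ge2aH(x)\qquad\text{for all }x. \tag{5}$$

### 3.1 General convex constraints

From now on $\sigma=150/a$. For $w\in[0,1]^n$ and $g\in\mathbb R^n$, define

$$\Phi(w,g)=\sup_{h\in K-K}\ \sum_{i=1}^nw_i\{\sigma g_ih_i-H(h_i)\}\in[0,\infty].$$

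As a supremum of linear functions of $w$, it is convex and lower semicontinuous in $w$.

Let $n\ge4$, $0<\delta\le1/n$ and $\eta\in[0,1]$. Draw $N=\lceil(n+1)\delta^{-2}\rceil$ independent standard Gaussian vectors $g^1,\dots,g^N$, independently of $y$. Define

$$\hat w=\arg\min_{w\in[0,1]^n}\Big\{\max_{k\le N}\Phi(w,g^k)+\delta^\eta\|\mathbf 1-w\|^2\Big\},\qquad \hat s=1+\max_{k\le N}\Phi(\hat w,g^k). \tag{6}$$

The objective is finite at $w=0$ and strictly convex on its domain, so $\hat w$ exists and is unique. Let $J=\{i:\hat w_i<1/2\}$ be the set of design points that are set aside.

The first lemma controls the Gaussian width of a contracted convex set. It is not a consequence of the usual contraction principle, because the ball is imposed after the contraction.

**Lemma 1** *Let $G$ be a compact convex subset of a Euclidean space, with $\nu_\sigma(G)\le v$ for some $v>0$. Let $A$ be a linear map of operator norm at most one, with $\|Ax\|\le\rho$ on $G$. Then*

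$$E\sup_{x\in G}\sigma\langle g,Ax\rangle\le4\rho\sqrt v+2v .$$

The second lemma is the central step. It shows that good weights exist.

**Lemma 2** *Let $v=\max\{\nu_\sigma(K),\sigma^2\}$, $q\ge2$ and $0<\zeta<1$. There is $w\in[0,1]^n$ such that*

$$\|\mathbf 1-w\|^2\le146\,qv\,(n/\zeta)^{2/q},\qquad P\{\Phi(w,g)>290\,qv+4\sigma^2\log(1/\zeta)\}\le2\zeta .$$

The third lemma turns a Gaussian condition on the weights into a statement about every error law.

**Lemma 3** *Let Assumption 1 hold. Suppose that nonrandom $w\in[0,1]^n$, $s>0$ and $0<\delta\le1/4$ satisfy $P\{\Phi(w,g)>s\}\le\delta$. Then, with probability at least $1-\delta$,*

$$Q_w(\theta_0+h)-Q_w(\theta_0)\ge2aH_w(h)-as/2\quad\text{for all }h\in K-K\text{ with }H_w(h)\le s. \tag{7}$$

The last lemma shows that the simulated weights satisfy this Gaussian condition. It is the scenario bound of Calafiore and Campi (2005).

**Lemma 4** *Let $g$ be a fresh standard Gaussian vector. With probability at least $1-\delta$ over $g^1,\dots,g^N$, we have $P_g\{\Phi(\hat w,g)>\hat s\}\le\delta$.*

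These lemmas give the main result.

**Theorem 1** *Consider model (1), with any closed convex $K$, under Assumption 1. Let $n\ge4$, $0<\delta\le1/n$ and $\eta\in[0,1]$. Put $L=\log(1/\delta)$ and, with $1/0=\infty$,*

$$B=\nu_{1/a}(K)\min\{L,1/\eta\}+a^{-2}L .$$

*With probability at least $1-3\delta$, the following statements hold.*

⟨a⟩ *$\hat s\le CB$ and $|J|\le CB\delta^{-\eta}$.*

⟨b⟩ *Every $\hat\theta\in K$ with $Q_{\hat w}(\hat\theta)\le\inf_KQ_{\hat w}+a$ satisfies $H_{\hat w}(\hat\theta-\theta_0)\le\hat s$. In particular,*

$$\sum_{i\notin J}H(\hat\theta_i-\theta_{0i})\le CB .$$

⟨c⟩ *If $\eta=0$, every such $\hat\theta$ satisfies $T(\hat\theta-\theta_0)\le C\{\nu_{1/a}(K)+a^{-2}\}L$.*

**Remark 1** Take $\delta=1/n$ and fix $\eta>0$. The Huber loss outside $J$ is then of order $\nu_{1/a}(K)+a^{-2}\log n$. If this quantity is $O(n^{1-2\eta})$, the set $J$ contains a fraction $O(n^{-\eta})$ of the design points.

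**Remark 2** The inequality $H_{\hat w}(\hat\theta-\theta_0)\le\hat s$ involves no unknown constant. It therefore gives a finite-sample confidence set for $\theta_0$, with no design condition to verify.

The same conclusions hold for the penalized form, which is weighted pcLAD with a general penalty matrix.

**Corollary 1** *Suppose that $\beta_0$ satisfies the linear constraints in (2) and $\|D\beta_0\|_1\le R$, where $R>0$. Compute (6) for $K=K_{2R}$, and put $\lambda=a\hat s/R$. Under the conditions of Theorem 1, its conclusions hold for $\hat\theta=X\hat\beta$, where $\hat\beta$ is any solution of*

$$\min_\beta\ Q_{\hat w}(X\beta)+\lambda\|D\beta\|_1\quad\text{subject to }C_1\beta=b_1,\ C_2\beta\le b_2 .$$

### 3.2 Lower bounds

Let $F_M$ be the law that is uniform on $[-1,1]$ with probability $1/2$, and equals $M$ or $-M$ with probability $1/4$ each. For $M>1$ it satisfies Assumption 1 with $a=1/4$.

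**Theorem 2** *Let $d\ge1$ and $b\ge2$ be integers, and let $n=db$. Let the errors be i.i.d. with law $F_M$, and let $K$ be the column space of $X$.*

⟨a⟩ *There are an $n\times d$ design and an $M>1$ with the following property. For every nonzero $w\in[0,\infty)^n$, with probability at least $4^{-b}$, every minimizer of $Q_w$ over $K$ has $T(\hat\theta-\theta_0)\ge d(b-1)$.*

⟨b⟩ *There is an $n\times d$ design with the following property. Let $M>1$, and let $\beta_0$ be uniform on $\{0,2M\}^d$. For every estimator and every row $i$, $P(|\hat\theta_i-\theta_{0i}|\ge M)\ge4^{-b}/2$.*

To compare this with Theorem 1, take $b\ge\log_2d$ and $\delta=4^{-b-2}$. Then $\delta\le1/n$, the logarithm $L$ is of order $b$, and $\nu_{1/a}(K)=16d$.

Part ⟨a⟩ shows that no response-independent weights improve the order of Theorem 1⟨c⟩ uniformly over designs. Part ⟨b⟩ applies to all estimators. Any method that bounds the Huber loss outside a set fixed in advance, at this confidence level, must sometimes set aside order $\nu_{1/a}(K)L$ points. This is the size of $J$ in Theorem 1 when $\eta=0$.

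### 3.3 Fused and order constraints

Wu et al. (2022) asked whether the fused LAD lasso shares the near oracle behaviour of its least squares counterpart. We give a comparison for the identity design, which they use in their temperature and tumor examples. Consider penalties

$$\Psi(\theta)=\sum_{i,j}\psi_{ij}(\theta_i-\theta_j)+\sum_i\psi_i(\theta_i), \tag{8}$$

where the $\psi_{ij}$ and $\psi_i$ are convex with values in $(-\infty,\infty]$. This class contains the sparse fused lasso on any weighted graph, any partial order, sign constraints, and their combinations.

**Theorem 3** *Let $y=\theta_0+\varepsilon$ under Assumption 1, and let $\Psi$ have the form (8) with $\Psi(\theta_0)<\infty$. Any measurable minimizer $\hat\theta$ of $\|y-\theta\|_1+\Psi(\theta)$ satisfies*

$$E\,T(\hat\theta-\theta_0)\le a^{-2}\,E\,\mathrm{dist}^2\big(\sqrt{2\pi}\,g,\ \partial\Psi(\theta_0)\big).$$

Up to scaling, the right side is the small-noise risk of penalized least squares (Oymak and Hassibi 2016). For the fused lasso it depends on the positions and signs of the jumps, and not on their sizes. For isotonic regression with $k$ constant pieces, it is at most $2\pi a^{-2}k\log(en/k)$ (Bellec 2018).

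## 4 Computation

Once the weights are known, weighted pcLAD is ordinary pcLAD applied to the data $(w_ix_i,w_iy_i)$. It is therefore a linear program.

For the weights, let $W=\mathrm{diag}(w)$ and let $S_K$ be the support function of $K$. Fenchel duality gives, with $0/0=0$,

$$\Phi(w,g)=\min_{|z_i|\le w_i}\Big\{S_K(\sigma Wg-z)+S_K(z-\sigma Wg)+\sum_i\frac{z_i^2}{2w_i}\Big\}.$$

For the set (2), linear programming duality expresses $S_K$ as a linear minimization. Hence (6) is a single second-order cone program.

Only an approximate solution is needed. Suppose that (2) has rational data and is bounded, with sup-norm diameter $\Delta$. Then $\log(2+\Delta)$ is polynomial in the input length. Each value of $\Phi$ is found by a convex quadratic program. The ellipsoid method (Grötschel et al. 1988) therefore minimizes (6) to accuracy $2^{-t}$ in time polynomial in $t$, $1/\delta$ and the input length.

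The objective is $2\delta^\eta$-strongly convex, so the output $\tilde w$ satisfies $\|\tilde w-\hat w\|^2\le2^{-t}\delta^{-\eta}$. A minimizer of $Q_{\tilde w}$ over $K$ minimizes $Q_{\hat w}$ to within $\Delta\|\tilde w-\hat w\|_1$. For polynomially large $t$, this is within the tolerance allowed in Theorem 1⟨b⟩. Rounding $g^k$ and $y$ to polynomially many bits changes the two objectives uniformly by exponentially small amounts, and is absorbed in the same way.

Thus, with $\delta=1/n$, an estimator satisfying (4) is computed in polynomial time. An unbounded polyhedron can first be intersected with any box known to contain $\theta_0$. This does not increase $\nu_{1/a}(K)$, and only the logarithm of the size of the box enters the running time.

## 5 Discussion

Under Assumption 1, weighted pcLAD inherits the least squares bound (3) for every convex constraint and every design, in the losses and with the logarithmic terms of Theorem 1.

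Three limitations remain. First, $\nu_\sigma(K)$ is a worst-case bound over $K$ and can exceed the minimax risk. In particular, Theorem 1 does not give the sparse rate $k\log p$ for a general design. Second, we do not know whether a general convex set allows both a Huber loss of order $\nu_{1/a}(K)+a^{-2}L$ and an exceptional set of the size obtained with $\eta=0$. Third, Theorem 2⟨a⟩ concerns weights chosen before the responses are seen. It leaves open whether another polynomial-time method can remove the logarithm in (4).

The constants and the number of simulated vectors were chosen for simple proofs and are too large for direct use.

## Appendix A

We use three standard results for a standard Gaussian vector $Z$.

* **I-MMSE identity** (Guo et al. 2005). For bounded $U$ independent of $Z$, the derivative of the mutual information $I(U;\sqrt\gamma U+Z)$ in $\gamma$ is $\frac12E\|U-E(U\mid\sqrt\gamma U+Z)\|^2$.
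* **Transport inequality** (Talagrand 1996). The squared $L_2$ Wasserstein distance from a law to the law of $Z$ is at most twice their relative entropy.
* **Hypercontractivity** (Nelson 1973). Let $T_\alpha f(x)=Ef(\alpha x+\sqrt{1-\alpha^2}Z)$. If $q\ge2$ and $\alpha^2\le1/(q-1)$, then $\|T_\alpha f\|_q\le\|f\|_2$ under Gaussian measure.

**Proof of Lemma 1** The idea is to hide the maximizer behind a prior of nearly maximal information. This is an entropy analogue of Ruzsa's covering argument. By scaling, take $\sigma=1$.

Write $\mathcal I(U)=I(U;U+Z)$. Its supremum over random vectors in $G$ is finite. Choose $U$ in $G$ with $\mathcal I(U)$ within $v$ of that supremum.

For $\gamma\le1$, a translate of $\sqrt\gamma U$ takes values in $G$. By (3), the Bayes risk for estimating $\sqrt\gamma U$ is therefore at most $v$. The I-MMSE identity gives

$$\mathcal I(U)-\mathcal I(U/2)\le\int_{1/4}^1\frac{v}{2\gamma}\,d\gamma\le v .$$

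Let $g,U,Z$ be independent. Let $S=S(g)$ be a measurable maximizer of $\langle g,Ax\rangle$ over $G$. Put $M=(S+U)/2\in G$ and $Y=M+Z$. Writing $\mathsf h$ for differential entropy,

$$I(g;Y)=\mathsf h(Y)-\mathsf h(U/2+Z)=\mathcal I(M)-\mathcal I(U/2)\le2v .$$

Apply the transport inequality to the conditional law of $g$ given $Y$. On an enlarged probability space, this gives a standard Gaussian $g'$, independent of $Y$, with $E\|g-g'\|^2\le4v$.

Let $\hat M$ be the projection of $Y$ on $G$. Since $E\langle g,AU\rangle=0$ and $E\langle g',A\hat M\rangle=0$,

$$\tfrac12E\langle g,AS\rangle=E\langle g-g',AM\rangle+E\langle A^\top g',M-\hat M\rangle . \tag{9}$$

The first term is at most $2\rho\sqrt v$. For the second,

$$2\langle A^\top g',M-\hat M\rangle\le\|M-\hat M\|^2+\sup_{x\in G}\big\{2\langle A^\top g',x-\hat M\rangle-\|x-\hat M\|^2\big\}.$$

By (3), $E\|M-\hat M\|^2\le v$. To bound the supremum, condition on $Y$ and add to $A^\top g'$ an independent centered Gaussian vector with covariance $I-A^\top A$. By Jensen's inequality this can only increase the expected supremum, which is then at most $\nu_1(G)\le v$. The second term in (9) is thus at most $v$, and the lemma follows. □

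**Proof of Lemma 2** Suppose first that $K$ is compact. For $w\in[0,1]^n$, let $G_w=W(K-K)$. This set is symmetric, compact and convex. Let $\Pi$ be the projection on it, and define

$$\Gamma(x)=\sup_{u\in G_w}\{\langle x,u\rangle-\tfrac12\|u\|^2\},\qquad V(x)=\sup\{\langle x,u\rangle:u\in G_w,\ \|u\|^2\le v\}.$$

The first supremum is attained at $\Pi x$. The projection inequality gives

$$\langle x-\Pi x,u\rangle\le\Gamma(x)-\tfrac12\|\Pi x\|^2\qquad(u\in G_w). \tag{10}$$

Taking $u=0$ shows that the right side is nonnegative. By convexity, $\langle x,u\rangle\le V(x)\max(1,\|u\|/\sqrt v)$ on $G_w$. Hence

$$\Gamma(x)\le\frac v2+\frac{V(x)^2}{2v}. \tag{11}$$

*Step 1: the total leverage is bounded for all weights.* Apply Lemma 1 with

$$G=\{(x,x')\in K\times K:\|W(x-x')\|^2\le v\},\qquad A(x,x')=W(x-x')/\sqrt2 .$$

Here $\nu_\sigma(G)\le\nu_\sigma(K\times K)\le2v$ and $\rho=\sqrt{v/2}$. We obtain $EV(\sigma g)\le8\sqrt2\,v\le12v$.

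The seminorm $V$ is $\sqrt v$-Lipschitz, and $\sigma^2\le v$. The Gaussian Poincaré and concentration inequalities give

$$EV(\sigma g)^2\le145v^2,\qquad P\{V(\sigma g)^2/v>288v+4\sigma^2\log(1/\zeta)\}\le\zeta. \tag{12}$$

Define the leverage of row $i$ by $\ell_i(w)=E[\{\Pi(\sigma g)\}_i^2]$. By (10)–(12),

$$\sum_i\ell_i(w)\le2E\Gamma(\sigma g)\le146v\qquad\text{for every }w\in[0,1]^n. \tag{13}$$

*Step 2: all leverages can be made small.* Put $\tau=q^{-1}(\zeta/n)^{2/q}$. The set $G_w$ is continuous in $w$ in the Hausdorff metric, and $\|\Pi x\|\le\|x\|$. Therefore each $\ell_i$ is continuous. By Brouwer's theorem, the map

$$w\mapsto\big(\min\{1,\max\{0,w_i+\tau-\ell_i(w)\}\}\big)_{i\le n}$$

has a fixed point $w$.

No coordinate of $w$ vanishes, because $w_i=0$ forces $\ell_i(w)=0$. It follows that $\ell_i(w)\le\tau$ for all $i$, with equality whenever $w_i<1$. By (13), at most $146v/\tau$ weights differ from one. This proves the first claim.

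*Step 3: smoothing gives a bounded certificate.* Fix this $w$ and put $\alpha=q^{-1/2}$. Let $g'$ be an independent copy of $g$, and write $E'$ for expectation over $g'$. Define

$$\tilde x=\sigma\big(\alpha g+\sqrt{1-\alpha^2}\,g'\big),\qquad z=z(g)=\alpha^{-1}E'\,\Pi\tilde x .$$

Hypercontractivity gives $E|z_i|^q\le(q\ell_i(w))^{q/2}\le\zeta/n$. Thus $\|z\|_\infty\le1$ with probability at least $1-\zeta$.

On this event $z_it-H(t)\le z_i^2/2$ for all real $t$. Moreover $\sigma g-z=\alpha^{-1}E'(\tilde x-\Pi\tilde x)$. By (10) and Jensen's inequality, every $u\in G_w$ satisfies

$$\begin{aligned}\sigma\langle g,u\rangle-\sum_iH(u_i)&\le\langle\sigma g-z,u\rangle+\tfrac12\|z\|^2\\&\le\alpha^{-1}E'\{\Gamma(\tilde x)-\tfrac12\|\Pi\tilde x\|^2\}+\tfrac12\alpha^{-2}E'\|\Pi\tilde x\|^2\\&\le q\,E'\Gamma(\tilde x).\end{aligned}$$

Convexity gives $H(w_ih_i)\le w_iH(h_i)$. Taking $u=Wh$, we conclude that $\Phi(w,g)\le qE'\Gamma(\tilde x)$.

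Since $V(\tilde x)\le\alpha V(\sigma g)+V(\sigma g')$, inequalities (11) and (12) yield

$$qE'\Gamma(\tilde x)\le146\,qv+V(\sigma g)^2/v .$$

The second claim now follows from (12) and $q\ge2$.

*Step 4: unbounded sets.* Intersect $K$ with an increasing sequence of balls that exhausts $\mathbb R^n$. This does not increase $\nu_\sigma$, so Steps 1–3 apply with the same $v$. They give weights $w^j$ for the corresponding functions $\Phi_j$. Pass to a subsequence with $w^j\to w$. The first claim passes to the limit. For every $g$ we have $\Phi(w,g)\le\liminf_j\Phi_j(w^j,g)$, so Fatou's lemma gives the second. □

## Appendix B

**Proof of Lemma 3** Let $L=\log(1/\delta)\ge1$ and $r=2s/\sigma$. Define

$$\mathcal B=\{Wh:h\in K-K,\ H_w(h)\le s\},\qquad \Xi(g)=\sup_{u\in\mathcal B}\langle g,u\rangle .$$

The set $\mathcal B$ is symmetric. It is bounded because $|x|\le H(x)+1/2$. If $\Phi(w,g)\le s$, then $\Xi(g)\le r$. Hence $P(\Xi>r)\le\delta$, and the median of $\Xi$ is at most $r$.

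For nonzero $u\in\mathcal B$, put $t=r/\|u\|$. Then $P(|g_1|>t)\le\delta\le1/4$, so $t\ge1$. For such $t$ we have $P(|g_1|>t)\ge e^{-2t^2}$. It follows that $\|u\|\le r\sqrt{2/L}$. Gaussian concentration about the median, together with $\|g_1\|_L\le\sqrt L$, gives

$$(E\,\Xi^L)^{1/L}\le(1+\sqrt2)r .$$

Put $\varphi_i(t)=|w_i\varepsilon_i-t|-|w_i\varepsilon_i|$. These functions are 1-Lipschitz and vanish at zero. Let

$$\Omega=\sup_{u\in\mathcal B}\Big|\sum_i\{\varphi_i(u_i)-E\varphi_i(u_i)\}\Big| .$$

Apply symmetrization, the contraction inequality, and the comparison of Rademacher with Gaussian sums (Ledoux and Talagrand 1991, Lemma 6.3, Theorem 4.12 and Lemma 4.5). In the $L$th moment norm they cost factors $2$, $2$ and $\sqrt{\pi/2}$. Therefore $(E\Omega^L)^{1/L}\le13r$.

By Markov's inequality, with probability at least $1-\delta$,

$$\Omega\le13er=26es/\sigma\le as/2 .$$

Finally, $Q_w(\theta_0+h)-Q_w(\theta_0)=\sum_i\varphi_i(w_ih_i)$. By (5), its mean is at least $2aH_w(h)$. This proves (7). □

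**Proof of Lemma 4** Put $g^{N+1}=g$. Minimize $s+\delta^\eta\|\mathbf 1-w\|^2$ over $(w,s)\in[0,1]^n\times\mathbb R$, subject to the $N+1$ convex constraints $\Phi(w,g^k)\le s$. Call the optimal value $v^*$. With any nonempty subset of these constraints, the solution is unique.

The $N+1$ constraint sets have a common point. They have no common point with the convex set on which the objective is below $v^*$. By Helly's theorem in $\mathbb R^{n+1}$, at most $n+1$ constraints already force the value $v^*$. Deleting any other constraint leaves the solution unchanged.

Thus there are at most $n+1$ indices $k$ for which the solution computed without constraint $k$ violates that constraint. By exchangeability,

$$P\{\Phi(\hat w,g)>\hat s\}\le\frac{n+1}{N+1}\le\delta^2 .$$

Markov's inequality completes the proof. □

**Proof of Theorem 1** For $t\ge1$, replacing $x-\theta$ by $(x-\theta)/t$ in (3) shows that $\nu_{t\sigma}(K)\le t^2\nu_\sigma(K)$. Hence the number $v$ in Lemma 2 is at most $150^2\{\nu_{1/a}(K)+a^{-2}\}$.

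Apply Lemma 2 with $\zeta=\delta^5$ and $q=12\min\{L,1/\eta\}$. Then

$$(n/\zeta)^{2/q}\le\delta^{-12/q}\le e\,\delta^{-\eta},\qquad 2N\zeta\le\delta .$$

By a union bound over the $N$ samples, the weights of Lemma 2 give the objective in (6) a value at most $CB$, with probability at least $1-\delta$. On that event,

$$\hat s+\delta^\eta\|\mathbf 1-\hat w\|^2\le CB .$$

Since $|J|\le4\|\mathbf 1-\hat w\|^2$, this proves ⟨a⟩.

Now condition on $g^1,\dots,g^N$. By Lemmas 3 and 4, inequality (7) holds for $(\hat w,\hat s)$ outside a further event of probability $2\delta$.

Suppose that $H_{\hat w}(\hat\theta-\theta_0)>\hat s$. Choose $\tilde\theta$ on the segment from $\theta_0$ to $\hat\theta$ with $H_{\hat w}(\tilde\theta-\theta_0)=\hat s$. Convexity gives $Q_{\hat w}(\tilde\theta)-Q_{\hat w}(\theta_0)\le a$. By (7), the same difference is at least $3a\hat s/2>a$. This contradiction proves the first part of ⟨b⟩. The second part holds because $\hat w_i\ge1/2$ outside $J$.

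Finally, $\min(x^2,1)\le2H(x)$. Thus $T(\hat\theta-\theta_0)\le|J|+4\hat s$, which gives ⟨c⟩. □

**Proof of Corollary 1** Work on the same event. Put $\beta_t=\beta_0+t(\hat\beta-\beta_0)$. Let $t$ be the largest number in $[0,1]$ for which

$$\|D\beta_t\|_1\le2R\quad\text{and}\quad H_{\hat w}(X\beta_t-\theta_0)\le\hat s .$$

By convexity, the penalized objective at $\beta_t$ does not exceed its value at $\beta_0$.

If $t<1$, one of the two inequalities is an equality. In the first case, (7) shows that the objective increases by at least $-a\hat s/2+\lambda R>0$. In the second, it increases by at least $3a\hat s/2-\lambda R>0$. Both are impossible, so $t=1$. The rest of the proof of Theorem 1 is unchanged. □

## Appendix C

**Proof of Theorem 2** Split the rows into $d$ blocks of size $b$. Let $X^0$ be the matrix whose $j$th column is the indicator of block $j$.

⟨a⟩ Perturb each entry of $X^0$ by at most $1/(2d)$, so that every $d$ rows of the resulting matrix $X$ are linearly independent. There is then $c>0$ such that each $h\in K$ has at least $n-d+1$ entries with $|h_i|\ge c\|h\|_\infty$. Choose $M>\max(1,2d/c)$.

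By equivariance, take $\theta_0=0$. Put $\bar w=\sum_iw_i$. Some block $j$ has total weight at least $\bar w/d$. With probability $4^{-b}$, all errors in that block equal $M$. On this event,

$$Q_w(MXe_j)-Q_w(0)\le-\frac{M\bar w}{d}+\frac{M\bar w}{2d}=-\frac{M\bar w}{2d}.$$

Also $Q_w(\theta)-Q_w(0)\ge-\bar w\|\theta\|_\infty$ for every $\theta$. Every minimizer therefore has $\|\hat\theta\|_\infty\ge M/(2d)$. At least $n-d+1$ of its entries then exceed one in absolute value.

⟨b⟩ Take $X=X^0$, and let row $i$ belong to block $j$. Under either value of $\beta_{0j}$, all responses in that block equal $M$ with probability $4^{-b}$. On this event, given all the data, $\theta_{0i}$ is equally likely to be $0$ or $2M$. Any estimate is at distance at least $M$ from one of these values. □

**Proof of Theorem 3** We use the truncation argument familiar from total variation minimization (see Chambolle and Darbon 2009). Let $h=\hat\theta-\theta_0$, and let $c$ be $h$ with each entry clipped to $[-1,1]$. Then $\|c\|^2=T(h)$.

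Each $c_i$ lies between $0$ and $h_i$, and each $c_i-c_j$ lies between $0$ and $h_i-h_j$. For a convex function $\psi$ and $u$ between $0$ and $t$,

$$\psi(x+u)+\psi(x+t-u)\le\psi(x)+\psi(x+t).$$

Apply this to every term of the objective $O(\theta)=\|y-\theta\|_1+\Psi(\theta)$. We obtain

$$O(\theta_0+c)+O(\hat\theta-c)\le O(\theta_0)+O(\hat\theta).$$

Since $\hat\theta$ is a minimizer, $O(\theta_0+c)\le O(\theta_0)$.

Put $\varphi_i(t)=|\varepsilon_i-t|-|\varepsilon_i|$ and $\Lambda(u)=\frac a2\|u\|^2+\Psi(\theta_0+u)-\Psi(\theta_0)$. By (5), $E\varphi_i(t)\ge at^2$ for $|t|\le1$. Hence

$$\frac a2\|c\|^2\le\sup_{\|u\|_\infty\le1}\Big[\sum_i\{E\varphi_i(u_i)-\varphi_i(u_i)\}-\Lambda(u)\Big].$$

Symmetrize, and use the contraction inequality with an additive offset (Meir and Zhang 2003). Then replace the Rademacher variables by Gaussian ones using Jensen's inequality. This gives

$$\frac a2E\|c\|^2\le E\sup_u\{\sqrt{2\pi}\langle g,u\rangle-\Lambda(u)\}.$$

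For every $\xi\in\partial\Psi(\theta_0)$ we have $\Lambda(u)\ge\frac a2\|u\|^2+\langle\xi,u\rangle$. The last supremum is therefore at most $\|\sqrt{2\pi}g-\xi\|^2/(2a)$. Minimizing over $\xi$ completes the proof. □
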